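\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cb}{\mathsf{C}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\title{Parity Forwarding on Message Graphs\\ for Multiple-Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper improves the parity forwarding rate of Razaghi and Yu for memoryless multirelay networks with finite alphabets. The message tree is replaced by a directed graph, the codewords may have any joint distribution, and a relay may quantize as well as decode. The resulting single-letter rate contains the rate of every tree protocol in which the relays know the codewords on which they condition. It also contains distributed decode-forward, noisy network coding with partial decode-and-forward, and the mixed rate of Wu and Xie, whose scheme serves as an outer code. On a family of deterministic networks with $K$ relays, it exceeds the best of these single-letter rates by a factor approaching $K/3$. It also achieves the capacity of acyclic networks of independent channels in which the transmitters of each channel are ordered by domination and each noisy receiver satisfies a degradedness condition.
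\end{abstract}

\section{Introduction}
In a multirelay network, a source (node $0$) sends a message to a destination (node $K+1$) with the assistance of relays $1,\ldots,K$. Node $k$ transmits $X_k$ and receives $Y_k$, and the input of a relay depends on its past outputs. The channel $p(y_1,\ldots,y_{K+1}|x_0,\ldots,x_K)$ is memoryless. All alphabets in this paper are finite.

The decode-and-forward (DF) strategy of Cover and El Gamal \cite{ceg} was extended to such networks by the multihop scheme \cite{xk,kgg}, in which every participating relay decodes the whole message. Razaghi and Yu \cite{ry} let a relay decode only some bin indices, or parities, of the message. Their main theorem gives the rate of a protocol whose parities form a tree. They leave open the use of broadcast codes other than superposition, and of relays that work in parallel.

Later work took different routes. Network coding for deterministic networks \cite{adt} led to noisy network coding (NNC) \cite{nnc}. Distributed decode-forward (DDF) \cite{ddf} applies Marton's multicoding \cite{marton} across an arbitrary topology. Lee and Chung \cite{lc} combined NNC and DDF by means of their general framework \cite{lcu}. Wu and Xie \cite{wx} and Hou and Kramer \cite{hk} combined NNC with relays that decode the whole message.

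Each of these rates has a bottleneck. A message tree stacks the messages of a transmitter, so parallel relays cannot decode unrelated parts of them. In DDF and in \cite{lc}, all correlation between relay inputs is paid for in rate, even when one relay knows what another will send. In \cite{wx}, only relays that decode everything can cooperate coherently.

This paper removes the three restrictions in one coding theorem (Theorem~\ref{thm:main}). Its rate is at least that of \cite{ry}, \cite{ddf}, \cite{lc} and \cite{wx} on every network (Theorem~\ref{thm:contain}); for \cite{ry} we make explicit that a relay must know the codewords on which it conditions. The new rate equals the capacity of a class of acyclic networks that mixes deterministic, semideterministic and degraded channels, under the domination and degradedness conditions of Theorem~\ref{thm:cap}. On some deterministic networks in this class, it exceeds all four earlier single-letter rates by a factor linear in $K$ (Theorem~\ref{thm:gap}).

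The proof uses several known ideas. Decoding delays on separated time scales appear in \cite{wx}, and an outer code over a relaying inner code appears in \cite{adt}. We analyze the inner code under a change of measure as for the likelihood encoder \cite{scp}, with the Jensen step of the resolvability proof in \cite{hk2}. The rates in the capacity proof come from a submodular flow, as in \cite{giz,rv}. The new construction makes each parity and codeword depend on an entire history of indices. Two histories that have separated then never merge, which leaves only a bounded number of transitions to analyze on any message graph.

Section~\ref{sec:old} states the earlier rates. Section~\ref{sec:main} describes the protocol and derives its rate. Section~\ref{sec:ex} contains the special cases, the capacity theorem and the comparison. Section~\ref{sec:end} concludes.

We write $X_S=(X_i)_{i\in S}$, $X_i^j=(X_i,\ldots,X_j)$ and $r(S)=\sum_{a\in S}r_a$. Sequences are in boldface, and logarithms are binary.

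\section{Existing Multirelay Rates}\label{sec:old}

\subsection{Message Trees}
In \cite{ry}, the messages form a tree rooted at the source message $m_0$, and every other message is a random bin index of its parent. Message $a$ has a rate $r_a$, a random variable $Z_a$, and an order, which is the node that sends it. Orders do not decrease along the tree. Node $k$ decodes a set $\D_k^\circ$ of messages of order less than $k$, none descending from another, with $\D^\circ_{K+1}=\{m_0\}$. Let $\D_k$ consist of these messages and their descendants, and let $\D_0$ be the whole tree.

Each node $k$ arranges its messages in a stack. It superposes message $a$ on the known set $\C_a$, which consists of the lower messages in the stack and the members of $\D_k$ of order greater than $k$. The encoders and decoders of \cite{ry} need the codewords on which they condition, that is, $\C_a\subseteq\D_k$ for all $a\in\D_k$. We include this requirement in the term \emph{tree protocol}.

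Let $\T_k$ be the members of $\D_k$ of order less than $k$. By \cite[Theorem~3]{ry}, the rate $r_{m_0}$ is achievable if, under some distribution $\prod_a p(z_a|z_{\C_a})$,
\begin{equation}\label{eq:ry}
r(\D_k^\circ)\le\sum_{a\in\I'}I(Z_a;Y_k|Z_{\C_a})+r(\J_\I)\qquad\text{for all }k\text{ and all }\I\subseteq\T_k .
\end{equation}
Here $\I'$ is obtained from $\T_k$ by deleting $\I$ and its descendants, and $\J_\I$ is the set of members of $\I$ with no proper ancestor in $\I$. The input of a node is the variable at the top of its stack.

\subsection{Superposition vs. Multicoding}
The rate of \cite[Theorem~1]{lc} uses a distribution $p(x_0,u,v)\prod_kp(x_k|v_k)p(\hat y_k|x_k,y_k,u_k,v_k)$, where $U=U_1^K$ and $V=V_1^K$. Subject to further constraints on this distribution, it is the minimum of
\begin{align*}
&I(X_0,V_{E^c};U_E,X_T,\hat Y_T,Y_{K+1}|V_E)+I(X_S,U_{E^c};\hat Y_T,Y_{K+1}|X_0,X_T,V,U_E)\\
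&\quad-I(Y_S;\hat Y_S|U,V,X_0^K,\hat Y_T,Y_{K+1})
-\sum_{k\in E}\big[I(U_k;X_0^K,V,U_{E[k]}|V_k,X_k,Y_k)+I(V_k;V_{E[k]})\big]
\end{align*}
over partitions $(S,T)$ of the relays and sets of relays $E\supseteq T$, where $E[k]=\{j\in E:j<k\}$.

Split $H(U_E|V_E)-H(U_E|X_0,V)$ off the first term and merge the remainder with the second. The first terms in the brackets sum to $\sum_{k\in E}H(U_k|V_k,X_k,Y_k)-H(U_E|X_0,V)$. The expression therefore equals
\begin{align}
&H(U_E,V_E)-\sum_{k\in E}\big[H(V_k)+H(U_k|V_k,X_k,Y_k)\big]\nonumber\\
&\quad+I(U,V,X_0,X_S;\hat Y_T,Y_{K+1}|U_E,V_E,X_T)-I(Y_S;\hat Y_S|U,V,X_0^K,\hat Y_T,Y_{K+1}).\label{eq:lc}
\end{align}
Auxiliary variables at the destination $d=K+1$ are also allowed in \cite{lc}. They change \eqref{eq:lc} by
\[
H(U_d,V_d|U_E,V_E,X_T,\hat Y_T,Y_d)-H(V_d)-H(U_d|V_d,Y_d)\le0,
\]
so we omit them. By \emph{the rate \eqref{eq:lc}} we mean the minimum above, maximized without the further constraints. It includes NNC ($U,V$ constant) and DDF ($V_k=X_k$, $\hat Y_k$ constant).

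\subsection{Full Decoding vs. Compression}
Let relays $1,\ldots,\kappa$ compress, and let nodes $\kappa+1,\ldots,K+1$ decode the whole message in that order. Put $\tilde X=(X_0,X_{\kappa+1}^K)$. Fix $p(q)p(\tilde x|q)\prod_{j\le\kappa}p(x_j|q)p(\hat y_j|x_j,y_j,q)$, and a set $\N_k\subseteq\{1,\ldots,\kappa\}$ for each $k>\kappa$. By \cite[Theorem~2.2]{wx}, $R$ is achievable if
\begin{equation}\label{eq:wx}
R<I(\tilde X,X_S;\hat Y_T,Y_k|X_T,X_k^K,Q)-I(Y_S;\hat Y_S|\tilde X,X_{\N_k},\hat Y_T,Y_k,Q)
\end{equation}
for every $k>\kappa$ and every partition $(S,T)$ of $\N_k$. The cases $\kappa=0$ and $\kappa=K$ give the multihop rate and NNC.

\section{Parity Forwarding on a Message Graph}\label{sec:main}

\subsection{Mathematical Formulation}
Number the relays in any way and fix $0\le\kappa\le K$. Relays $1,\ldots,\kappa$ are \emph{partial relays}. The later nodes, including the destination, are \emph{full decoders}.

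\begin{definition}[Message Graph]
A message graph is a finite set $\M$ in which each message $a$ has a rate $r_a\ge0$, a finite-valued random variable $Z_a$, a parent set $\Pa_a\subseteq\M$, and a known set $\C_a\subseteq\M\setminus\{a\}$. We require $\C_b\subseteq\C_a$ whenever $b\in\C_a$. A message without parents is a \emph{root}. Every other message is a \emph{parity} and has an order $o_a\in\{0,\ldots,\kappa\}$. A set $\Sigma\subseteq\M$ is \emph{closed} if $\C_a\subseteq\Sigma$ for all $a\in\Sigma$.
\end{definition}

There may be many roots, and the parent relation may have cycles.

\begin{definition}[Decoding and Encoding Sets]\label{def:sets}
Partial relay $k$ has closed sets $\A_k\subseteq\D_k\subseteq\M$ such that every $a\in\A_k$ is a parity with $\Pa_a\subseteq\D_k$ and $o_a\ge k$. A message $a\in\D_k$ is \emph{free at $k$} if it is a root or $\Pa_a\not\subseteq\D_k$.
\end{definition}

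The relay decodes $\D_k$, and it knows the codewords of $\A_k$ in time to transmit them. For $\Sigma\subseteq\D_k$, let
\[
\J_k(\Sigma)=\{a\in\Sigma:\ a\text{ is free at }k\}\cup\{a\in\Sigma:\ o_a<k,\ \Pa_a\not\subseteq\Sigma\}.
\]
For $\Sigma\subseteq\M$, let $\J(\Sigma)$ consist of the roots in $\Sigma$ and the members of $\Sigma$ with a parent outside $\Sigma$.

With $Z=Z_\M$, fix any distribution of the form
\begin{equation}\label{eq:pmf}
p(z,\tilde x)\prod_{k\le\kappa}p(x_k|z_{\A_k})\cdot p(y_1^{K+1}|x_0^K)\prod_{k\le\kappa}p(\hat y_k|x_k,y_k,z_{\D_k}).
\end{equation}
Superposition alone would produce $p_0(z)=\prod_ap(z_a|z_{\C_a})$, where conditionals on null events are chosen arbitrarily. For closed $\Sigma$, define
\[
\Gamma(\Sigma)=D\big(p(z_\Sigma)\,\|\,p_0(z_\Sigma)\big)=\sum_{a\in\Sigma}H(Z_a|Z_{\C_a})-H(Z_\Sigma).
\]
Then $0\le\Gamma(\Sigma)\le\Gamma(\M)$. Only correlation that superposition does not supply is charged to $\Gamma$.

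All distributions and information quantities may be conditioned on a time-sharing variable $Q$. One includes an i.i.d.\ $Q$-sequence in the codebook and conditions each step below on it. We suppress $Q$.

\subsection{Encoding}
The inner code uses $B$ blocks of length $n$, and delays $0=\Delta_0<\Delta_1<\cdots<\Delta_\kappa=\Delta$ that depend on neither $B$ nor $n$. In block $t$, message $a$ has an index $m_a^t\in\{1,\ldots,N_a\}$, where $N_a=2^{\lfloor nr_a\rfloor}$. Its \emph{label} is
\[
\ell_a^t=(m_b^s:\ b\in\C_a\cup\{a\},\ 1\le s\le t),
\]
which is empty for $t\le0$. The index of a parity is a bin index of earlier labels of its parents:
\begin{equation}\label{eq:bin}
m_a^t=\pi_a^t\big(\ell_b^{\,t-\Delta_{o_a}-1}:\ b\in\Pa_a\big).
\end{equation}
All values of the binning functions $\pi_a^t$ are independent and uniform. An array $w$ of root indices thus determines all indices. We call the result a \emph{path}.

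For each $a$, $t$ and each value of $\ell_a^t$, draw a codeword of length $n$ letter by letter from $p(z_a|z_{\C_a})$, given the codewords of $\C_a$ in block $t$. The labels of those codewords are part of $\ell_a^t$. The binning functions and codewords form the codebook $\cb$. Call its law $P_0$.

We use a second law $P$. Draw the binning functions as before, and draw a uniform array $W$ of root indices. Its path is the \emph{true path}. Draw the codewords on the true path i.i.d.\ from $p(z)$, and all other codewords by the conditional rule above. Finally, draw $\tilde{\mb X}$ from the true codewords through $p(\tilde x|z)$. If $z_i(w)$ denotes the $i$th of the $nB$ letters on the path of $w$, then
\begin{equation}\label{eq:tilt}
P(\cb,w)=P_0(\cb)P(w)\prod_i\frac{p(z_i(w))}{p_0(z_i(w))}.
\end{equation}
The conditional law $P(w,\tilde{\mb x}|\cb)$ will be the input distribution of the outer code.

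By the functional representation lemma \cite[Appendix~B]{egk}, write $X_k=\xi_k(Z_{\A_k},X_k')$ for $k\le\kappa$, where the $X'_k$ are finite-valued and independent of each other and of $(Z,\tilde X)$. Relay $k$ holds an i.i.d.\ sequence $\mb X'_k$ and applies $\xi_k$ letter by letter. It decodes the indices of $\D_k$ in block $t$ at the end of block $t+\Delta_k$. By \eqref{eq:bin} and Definition~\ref{def:sets}, it can compute the codewords of $\A_k$ before each block begins.

In the \emph{ideal system}, all relays use the true indices in place of their estimates. Under $P$, its letters $(Z,X_0^K,Y_1^{K+1})$ are i.i.d.\ according to \eqref{eq:pmf}.

\subsection{Decoding at the Partial Relays}
To decode block $t$, relay $k$ fixes its decisions for earlier blocks. It tries all values of its free indices in blocks $t,\ldots,t+\Delta_k$, and computes the other indices of $\D_k$ from \eqref{eq:bin}. It picks a candidate whose codewords are jointly typical with $(\mb x_k,\mb y_k)$ in each of these blocks, and keeps the indices of block $t$.

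For a competing path, let $\Sigma^s$ be the set of messages whose labels in block $s$ equal the true labels. These sets are closed, and $\Sigma^{s+1}\subseteq\Sigma^s$. We call the sequence $(\Sigma^s)$ the \emph{pattern} of the path. Condition on the true path, its codewords, and the channel variables of the ideal system. For fixed values of the competitor's free indices, the following hold.
\begin{itemize}
\item[(F1)] The probability of a given pattern is at most $\prod N_a^{-1}$, where the product runs over pairs $(a,s)$ with $a\in\Sigma^s$ not free and $\Pa_a\not\subseteq\Sigma^{s-\Delta_{o_a}-1}$. Indeed, reveal the indices in time order. For each such pair, $\pi_a^s$ is evaluated at an argument other than the true one, and this fresh uniform value must equal the true index.
\item[(F2)] Given all binning functions, the competitor's codewords outside $\Sigma^s$ follow $p_0(\cdot|z_{\Sigma^s})$, independently over letters and blocks. Indeed, none of them lies on the true path.
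\end{itemize}
Both facts also hold for paths on all of $\M$, with the roots as the free messages.

\begin{lemma}\label{lem:relay}
Suppose that for each $k\le\kappa$,
\begin{equation}\label{eq:relay}
r(\J_k(\D_k))-\Gamma(\D_k)<r(\J_k(\Sigma))-\Gamma(\Sigma)+I(Z_{\D_k};Y_k|Z_\Sigma,X_k)
\end{equation}
for every closed $\Sigma$ with $\A_k\subseteq\Sigma\subseteq\D_k$ that omits a message of positive rate that is free at $k$. Then the delays can be chosen so that, for every $B$, the probability under $P$ of any decoding error at a partial relay tends to zero as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
The real and ideal systems agree until the first error. It is therefore enough to consider one decision in the ideal system, with correct earlier indices. The true candidate is typical with probability tending to one.

A candidate that is wrong in block $t$ is wrong there in a free index, which has positive rate. That message lies outside $\Sigma^s$ throughout the window. The labels of $\A_k$ in the window are determined by blocks before $t$, so $\A_k\subseteq\Sigma^s$. Hence \eqref{eq:relay} applies to every $\Sigma^s$ in the window. Let $\gamma>0$ be the smallest slack in \eqref{eq:relay}.

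Fix a pattern and bound the expected number of typical candidates with that pattern. Call block $s$ \emph{steady} if $s'=s-\Delta_{k-1}-1\ge t$ and $\Sigma^{s'}=\Sigma^s$. Since the sets decrease, at most $h=(|\M|+1)(\Delta_{k-1}+1)$ blocks in the window are not steady.

Consider a steady block with $\Sigma^s=\Sigma$. Only the free indices outside $\Sigma$ can vary. Fact (F1) supplies a factor $N_a^{-1}$ for each member of $\J_k(\Sigma)$ that is not free. Together these contribute the exponent $r(\J_k(\D_k))-r(\J_k(\Sigma))$. By (F2) and the size of a conditionally typical set, the block is typical with probability at most $2^{-n(\theta-\delta)}$, where
\begin{align*}
\theta&=\sum_{a\in\D_k\setminus\Sigma}H(Z_a|Z_{\C_a})-H(Z_{\D_k}|Z_\Sigma,X_k,Y_k)\\
&=\Gamma(\D_k)-\Gamma(\Sigma)+I(Z_{\D_k};Y_k|Z_\Sigma,X_k),
\end{align*}
and $\delta$ vanishes with the typicality parameter. The second equality uses $\A_k\subseteq\Sigma$.

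For $\delta<\gamma/2$ and large $n$, a steady block thus contributes a factor at most $2^{-n\gamma/2}$. Any other block contributes at most $2^{nr(\M)}$. Choose $\Delta_1,\Delta_2,\ldots$ in turn so that $(\Delta_k+1-h)\gamma/2>h\,r(\M)$. The expected number then tends to zero. The numbers of patterns and of decisions do not depend on $n$, so the union bound finishes the proof.
\end{IEEEproof}

\subsection{Decoding at the Full Decoders}
The outer code needs a lower bound on the information that the inner code delivers. The next lemma supplies it, with no covering condition on the rates.

\begin{lemma}\label{lem:entropy}
Let $\F$ be closed, and let $M_\F$ be its true indices in blocks $t\le B-\Delta$. Let $\mb G$ be obtained from the true codewords through a memoryless channel $p(g|z)$ in these blocks, and through another fixed memoryless channel in the remaining blocks. Then, under $P$,
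\[
\liminf_{n\to\infty}\frac1nH(M_\F,\mb G|\cb)\ge B\min_{\Sigma\supseteq\F\ \mathrm{closed}}\big\{r(\J(\Sigma))-\Gamma(\Sigma)+H(G|Z_\Sigma)\big\}-c,
\]
where $c$ does not depend on $B$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:tilt},
\[
\Lambda:=\frac{P(\cb,M_\F,\mb G)}{P_0(\cb)}=\sum_wP(w)\,\mb 1\{m_\F(w)=M_\F\}\prod_i\frac{p(z_i(w),G_i)}{p_0(z_i(w))},
\]
where each letter uses the channel of its block. Hence
\[
H(M_\F,\mb G|\cb)=-\mathbb E\log\Lambda+D\big(P(\cb)\|P_0(\cb)\big)\ge-\mathbb E\log\Lambda\ge-\mathbb E\log\bar\Lambda,
\]
where $\bar\Lambda$ is the conditional mean of $\Lambda$ given the true path, its codewords and $\mb G$. The last step is Jensen's inequality.

Group the terms of $\Lambda$ by pattern. The indicator forces $\F\subseteq\Sigma^t$ for $t\le B-\Delta$. Let $\J^t$ consist of the roots in $\Sigma^t$ and the parities $a\in\Sigma^t$ with $\Pa_a\not\subseteq\Sigma^{t-\Delta_{o_a}-1}$. By (F1), a uniform $w$ has a given pattern with probability at most $\prod_t\prod_{a\in\J^t}N_a^{-1}$. By (F2), averaging over the other codewords replaces $p(z,g)/p_0(z)$ by $p(z_{\Sigma^t},g)/p_0(z_{\Sigma^t})$. Thus
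\[
\bar\Lambda\le\sum_{(\Sigma^t)}\prod_{t=1}^B\Bigg[\prod_{a\in\J^t}N_a^{-1}\prod_{i\text{ in block }t}\frac{p(Z_{\Sigma^t,i},G_i)}{p_0(Z_{\Sigma^t,i})}\Bigg].
\]
The number of patterns does not depend on $n$. Within a block, the logarithms of the ratios are bounded i.i.d.\ variables with mean $\Gamma(\Sigma^t)-H(G|Z_{\Sigma^t})$. The law of large numbers in $L^1$ gives
\[
\liminf_n\frac1nH(M_\F,\mb G|\cb)\ge\min_{(\Sigma^t)}\sum_{t=1}^B\big[r(\J^t)-\Gamma(\Sigma^t)+H(G|Z_{\Sigma^t})\big].
\]
All but at most $(|\M|+2)(\Delta+1)$ blocks satisfy $t\le B-\Delta$ and $\Sigma^{t-\Delta-1}=\Sigma^t$. For these, $\J^t=\J(\Sigma^t)$ and $\F\subseteq\Sigma^t$. Each remaining term is at least $-\Gamma(\M)$.
\end{IEEEproof}

The two lemmas yield the main result.

\begin{theorem}[Achievable Rate on a Message Graph]\label{thm:main}
Fix $\kappa$, a message graph, sets $\A_k,\D_k$, and a distribution \eqref{eq:pmf} that satisfy the hypothesis of Lemma~\ref{lem:relay}. Fix $\N_k\subseteq\{1,\ldots,\kappa\}$ for each $k>\kappa$. The rate $R$ is achievable if
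\begin{align}
R<{}&r(\J(\Sigma))-\Gamma(\Sigma)-I(Z_\Sigma;X_k^K)+I(Z,\tilde X,X_S;\hat Y_T,Y_k|Z_\Sigma,X_T,X_k^K)\nonumber\\
&-I(Y_S;\hat Y_S|Z,\tilde X,X_{\N_k},\hat Y_T,Y_k)\label{eq:main}
\end{align}
for every $k\in\{\kappa+1,\ldots,K+1\}$, every partition $(S,T)$ of $\N_k$, and every closed $\Sigma\supseteq\bigcup_{j\in T}\D_j$.
\end{theorem}
\begin{IEEEproof}
Regard one run of the inner code as one use of a new memoryless network. The input of the source is $(W,\mb X_0)$, of which the channel ignores $W$. A fully decoding relay has input $\mb X_k$. A partial relay $j$ has as input $\mb X_j'$ and the codebook with which it runs the inner code. The outputs are the sequences $\mb Y_k$.

Apply \eqref{eq:wx} to this network, with time-sharing variable $\cb$ and input law given by $P$. The quantized output of partial relay $j$ covers blocks $t\le B-\Delta$. It consists of the decoded indices and a sequence $\hat{\mb Y}_j$ drawn from $p(\hat y_j|x_j,y_j,z_{\D_j})$ using the decoded codewords.

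By Lemma~\ref{lem:relay}, the real and ideal systems can be coupled so that all outputs and quantized outputs agree with probability tending to one. For fixed $B$ their alphabets have size $2^{O(n)}$. By Fano's inequality, each term of \eqref{eq:wx} changes by $o(n)$ when evaluated in the ideal system, which we now use.

Fix $k,S,T$, and put $\F=\bigcup_{j\in T}\D_j$. Given $(W,\cb)$, all indices are fixed and the channel letters are independent. The second term of \eqref{eq:wx} therefore equals
\[
n(B-\Delta)\,I(Y_S;\hat Y_S|Z,\tilde X,X'_{\N_k},\hat Y_T,Y_k).
\]
Let $G=(X'_T,X_k^K,\hat Y_T,Y_k)$, with $\hat Y_T$ omitted in the last $\Delta$ blocks. The first term of \eqref{eq:wx} equals
\[
H(M_\F,\mb G|\cb)-H(\mb X'_T,\mb X_k^K|\cb)-H(\hat{\mb Y}_T,\mb Y_k|W,\tilde{\mb X},\mb X'_{\N_k},\cb).
\]
The two subtracted entropies total at most
\[
nB\big[H(X'_T)+H(X_k^K)+H(\hat Y_T,Y_k|Z,\tilde X,X'_{\N_k})\big].
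\]
Lemma~\ref{lem:entropy} bounds the remaining entropy, with
\[
H(G|Z_\Sigma)=H(X'_T)+H(X_k^K|Z_\Sigma)+H(\hat Y_T,Y_k|Z_\Sigma,X'_T,X_k^K).
\]
Given $(Z_{\A_j},X_j)$, the variable $X'_j$ is independent of all the others. It can thus be replaced by $X_j$ in each conditioning, since $\A_j\subseteq\Sigma$ for $j\in T$. Divide by $nB$, and let $n\to\infty$ and then $B\to\infty$. This gives \eqref{eq:main}.
\end{IEEEproof}

For $\kappa=K$ and $\N_{K+1}=\emptyset$ no quantization is used, and \eqref{eq:main} becomes
\begin{equation}\label{eq:df}
R<\min_{\Sigma\ \mathrm{closed}}\big\{r(\J(\Sigma))-\Gamma(\Sigma)+I(Z,X_0;Y_{K+1}|Z_\Sigma)\big\}.
\end{equation}
When using \eqref{eq:df}, we put $\D_{K+1}=\M$, $\A_{K+1}=\emptyset$ and $\J_{K+1}=\J$.

\section{Examples of Message Graph Protocols}\label{sec:ex}

\subsection{Achieving the Earlier Rates}
\begin{theorem}\label{thm:contain}
On every network, the supremum of the rates in Theorem~\ref{thm:main} is at least the rate \eqref{eq:ry} of every tree protocol, the rate \eqref{eq:lc}, and the rate \eqref{eq:wx}.
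\end{theorem}
\begin{IEEEproof}
The choice $\M=\emptyset$ gives \eqref{eq:wx}.

For \eqref{eq:lc}, let $\kappa=K$ and $\N_{K+1}=\{1,\ldots,K\}$. Give relay $k$ a root $u_k$ with variable $U_k$ and known set $\{v_k\}$. Let $v_k$ be a parity of $u_k$ with order $k$, variable $V_k$ and empty known set. Put $\D_k=\{u_k,v_k\}$ and $\A_k=\{v_k\}$. Condition \eqref{eq:relay} allows $r_{u_k}=0$ or $r_{u_k}<I(U_k;Y_k|V_k,X_k)$. Take $r_{v_k}$ so large that sets $\Sigma$ containing $v_k$ but not $u_k$ impose no constraint. The other closed sets are $\Sigma=\bigcup_{k\in E}\D_k$. As each $r_{u_k}$ tends to its bound, $r(\J(\Sigma))-\Gamma(\Sigma)$ tends to the first line of \eqref{eq:lc}. The remaining terms coincide.

For a tree protocol, let $\kappa=K$ and keep its parents, orders, known sets and sets $\D_k$. Let $\A_k=\D_k\setminus\T_k$. The requirement $\C_a\subseteq\D_k$ for $a\in\D_k$ makes the known sets transitive and the sets $\A_k,\D_k$ closed. The free messages at $k$ are those of $\D_k^\circ$, and $\Gamma=0$.

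Fix $k\le K+1$, a closed $\Sigma$ with $\A_k\subseteq\Sigma\subseteq\D_k$, and $b\in\D_k^\circ\setminus\Sigma$. Let $\tau_b$ be the subtree rooted at $b$. Apply \eqref{eq:ry} with $\I=\T_k\setminus(\tau_b\setminus\Sigma)$ and cancel the other members of $\D_k^\circ$. This gives
\[
r_b\le\sum_{a\in\tau_b\setminus\Sigma}I(Z_a;Y_k|Z_{\C_a})+r(\J_k(\Sigma)\cap\tau_b).
\]
Multiply all rates by factors just below one that increase strictly with depth in the tree. Each such inequality remains true, and it becomes strict if $r_b>0$.

List $\D_k\setminus\Sigma$ so that each message follows the members of its known set. Given $Z_{\C_a}$, the variable $Z_a$ is independent of $Z_\Sigma$ and of the variables listed before it. The chain rule then gives
\[
\sum_{a\in\D_k\setminus\Sigma}I(Z_a;Y_k|Z_{\C_a})\le I(Z_{\D_k};Y_k|Z_\Sigma).
\]
Sum over the disjoint subtrees $\tau_b$ and add $r(\D_k^\circ\cap\Sigma)$ to both sides. For $k\le K$ we obtain \eqref{eq:relay}. For $k=K+1$ we find that the minimum in \eqref{eq:df} is at least the scaled source rate. Now let the factors tend to one.
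\end{IEEEproof}

\subsection{Networks of Semideterministic and Degraded Channels}
Consider a network made of independent component channels $e$. Component $e$ has nonempty sets $\I_e$ of transmitters and $\Os_e$ of receivers, with $\max\I_e<\min\Os_e$. Its input is $X_e=(X_{e,i})_{i\in\I_e}$ and its outputs are $Y_{e,j}$, $j\in\Os_e$. Draw an arc from each transmitter of $e$ to each receiver of $e$. The resulting graph is acyclic. We assume that each node lies on a route from $0$ to $K+1$.

Node $i$ \emph{dominates} $j$ if every route from $0$ to $j$ contains $i$. Let $\B_k$ be the set of nodes $j$ such that every route from $j$ to $K+1$ contains $k$. Thus $k\in\B_k\subseteq\{0,\ldots,k\}$. A receiver $j$ of $e$ is \emph{deterministic} if $Y_{e,j}$ is a function of $X_e$, and \emph{noisy} otherwise.

\begin{theorem}\label{thm:cap}
Suppose that each component $e$ of such a network satisfies the following conditions.
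\begin{itemize}
\item[(a)] Of any two transmitters of $e$, the earlier dominates the later.
\item[(b)] For each noisy receiver $k$ of $e$, $X_e-Y_{e,k}-Y_{e,\Os_e\setminus\B_k}$ is a Markov chain for every input distribution.
\end{itemize}
Then the capacity is
\begin{equation}\label{eq:cap}
\max_{\prod_ep(x_e)}\ \min_{S:\,0\in S,\ K+1\notin S}\ \sum_eI(X_e;Y_{e,\Os_e\setminus S}|X_{e,\I_e\setminus S}),
\end{equation}
and it is achieved by \eqref{eq:df}.
\end{theorem}

Condition (b) is vacuous for deterministic components and for components with one receiver. The class contains acyclic networks of deterministic broadcast channels \cite{aref}, and the semideterministic \cite{ea} and degraded \cite{ceg} relay channels with an orthogonal relay link. Other semideterministic extensions of \cite{aref} appear in \cite{ga}. For deterministic networks, \cite{adt} meets the cut-set bound when independent inputs are optimal. In \eqref{eq:cap}, the inputs of a component may be arbitrarily correlated.

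\begin{IEEEproof}
The converse is the cut-set bound \cite[Chapter~18]{egk}: for independent components, the information across a cut is at most the sum in \eqref{eq:cap}. For achievability, fix the distributions $p(x_e)$, and let $R$ be the minimum in \eqref{eq:cap}.

\emph{1) A flow of value $R$:} For $L\subseteq\I_e$ and $T\subseteq\Os_e$, let
\[
g_e(L,T)=I(X_e;Y_{e,T}|X_{e,L})=H(X_{e,L},Y_{e,T})-H(X_{e,L})-H(Y_{e,T}|X_e).
\]
It is nonincreasing in $L$ and nondecreasing in $T$. For a set $S$ of nodes, let $f_e(S)=g_e(L(S),\Os_e\setminus S)$, where $L(S)$ is the largest final segment of $\I_e$ disjoint from $S$. Then $f_e(S)$ is at least the term of $e$ in \eqref{eq:cap}. It vanishes if $S\cap\I_e=\emptyset$ or $\Os_e\subseteq S$.

We claim that $f_e$ is submodular. Let $T(S)$ be $\Os_e\setminus S$ together with all noisy receivers after its first noisy member, if it has one. By (b), $f_e(S)=g_e(L(S),T(S))$. Write $L,T,L',T'$ for the sets associated with $S$ and $S'$. Monotonicity gives
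\[
f_e(S\cup S')+f_e(S\cap S')\le g_e(L\cap L',T\cap T')+g_e(L\cup L',T\cup T').
\]
The sets $L,L'$ are nested, and so are the noisy parts of $T,T'$. The subtracted entropies on the right therefore have the same sum as in $g_e(L,T)+g_e(L',T')$. Submodularity of entropy proves the claim.

For a submodular $f$ with $f(\emptyset)=0$, a \emph{base} is a vector $\beta$ with $\beta(S)\le f(S)$ for all $S$, and with equality on the ground set. Every base of a sum of such functions is a sum of bases of the summands \cite{fuji}. The vector equal to $R$ at the source, $-R$ at the destination and zero elsewhere is a base of $\sum_ef_e$. Write it as $\sum_e\beta_e$.

Testing singletons and their complements shows that $\beta_e\le0$ outside $\I_e$ and $\beta_e\ge0$ outside $\Os_e$. Put $\phi_{e,i}=|\beta_e(i)|$. These flows are conserved at each relay, and their sum at the source is $R$. Testing $S=(\I_e\setminus L)\cup(\Os_e\setminus T)$ gives
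\begin{equation}\label{eq:flow}
\phi_e(\I_e\setminus L)\le\phi_e(\Os_e\setminus T)+g_e(L,T)
\end{equation}
for each final segment $L$ and each $T\subseteq\Os_e$.

\emph{2) The protocol:} Fix $0<\epsilon<1$ and $1-\epsilon<\lambda_1<\cdots<\lambda_{2K+2}<1$. There are three kinds of messages. Known sets are empty unless stated.
\begin{itemize}
\item For each relay $j$ that is a deterministic receiver of $e$, a root $u_{e,j}$ has variable $Y_{e,j}$, viewed as a function of $X_e$, and rate $(1-\epsilon)H(Y_{e,j})$.
\item For each relay $j\in\Os_e$, a parity $v_{e,j}$ has order $j$, a constant variable, and rate $\lambda_{2j}\phi_{e,j}$. Its parent is $u_{e,j}$ if $j$ is deterministic. Otherwise its parents are all the $x_{e,i}$.
\item For each $i\in\I_e$, a message $x_{e,i}$ has variable $X_{e,i}$, known set $\{x_{e,i'}:i'>i\}$, and rate $\lambda_{2i+1}\phi_{e,i}$. It is a root if $i=0$. Otherwise it has order $i$, and its parents are all the $v_{e',i}$.
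\end{itemize}
Node $i$ transmits the variables $X_{e,i}$. Let $\E_k$ be the set of components $e$ such that $\Os_e\subseteq\B_k$ or $k$ is a noisy receiver of $e$. The set $\D_k$ consists of
\begin{itemize}
\item[(i)] all $v_{e,j}$ with $j\in\B_k$;
\item[(ii)] for $e\in\E_k$, all $x_{e,i}$, and all $u_{e,j}$ with $j\in\B_k$;
\item[(iii)] all $x_{e,j}$, $u_{e,j}$ and $v_{e,j}$ such that $k$ dominates $j$, including $j=k$.
\end{itemize}
Let $\A_k$ be the $x$-messages in (iii). It is closed by (a), and Definition~\ref{def:sets} holds. For $k=K+1$ these rules give $\D_k=\M$ and $\A_k=\emptyset$.

If $k$ dominates a receiver $j\ne k$ of $e$, it dominates every transmitter of $e$. Hence no $x$- or $v$-message in (iii) is free at $k$.

\emph{3) The decoding constraints:} Fix $k\le K+1$ and a closed $\Sigma$ with $\A_k\subseteq\Sigma\subseteq\D_k$. Put
\[
\Psi_k(\Sigma)=r(\J_k(\Sigma))-\Gamma(\Sigma)+H(Y_k|Z_\Sigma).
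\]
We show that $\Psi_k(\Sigma)\ge\Psi_k(\D_k)$, strictly if $\Sigma$ omits a free message of positive rate. For $k\le K$, this is \eqref{eq:relay}.

Let $L_e=\{i:x_{e,i}\in\Sigma\}$, which is a final segment, and $T_e=\{j:u_{e,j}\in\Sigma\}\cup(\{k\}\cap\Os_e)$. Apart from the rates of $x$- and $v$-messages, component $e$ contributes
\[
H(Y_{e,T_e}|X_{e,L_e})-\epsilon\sum_{j:\,u_{e,j}\in\Sigma}H(Y_{e,j})
\]
to $\Psi_k(\Sigma)$. For $e\in\E_k$, the first term exceeds its value at $\D_k$ by $g_e(L_e,T_e)$. For $e\notin\E_k$ it does not depend on $\Sigma$. Indeed, $L_e$ is then fixed by $\A_k$, and $u_{e,j}\in\D_k$ requires $j=k$ or $L_e=\I_e$.

Let $\W$ be the set of messages $x_{e,j},v_{e,j}\in\D_k\setminus\Sigma$ with $j<k$, and let $\F$ be its free members. Let $\Hs$ be the members of $\J_k(\Sigma)$ that are not free. Then
\begin{equation}\label{eq:psi}
\Psi_k(\Sigma)-\Psi_k(\D_k)=\sum_{e\in\E_k}g_e(L_e,T_e)+r(\Hs)-r(\F)+\epsilon\sum_{u_{e,j}\in\D_k\setminus\Sigma}H(Y_{e,j}).
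\end{equation}

View $x_{e,i}$ as an edge from node $i$ to component $e$, and $v_{e,j}$ as an edge from $e$ to node $j$. Call the components in $\E_k$ and the relays in $\B_k\setminus\{k\}$ \emph{inner}. Each edge in $\W$ enters an inner vertex, and an edge of $\D_k$ that leaves an inner vertex is not free. We claim that at each inner vertex $\omega$,
\begin{equation}\label{eq:vertex}
r(\text{edges of }\W\text{ entering }\omega)\le r(\text{edges of }\W\cup\Hs\text{ leaving }\omega)+g_\omega,
\end{equation}
strictly if the left side is positive. Here $g_\omega=g_e(L_e,T_e)$ for a component $e$, and $g_\omega=0$ for a relay. We may assume that some edge of $\W$ enters $\omega$.

If $\omega$ is a relay $j$, every component in which it transmits has all its receivers in $\B_k$. So every $x_{e,j}$ lies in $\D_k$. It has a parent outside $\Sigma$, and hence lies in $\W\cup\Hs$. Flow conservation and $\lambda_{2j}<\lambda_{2j+1}$ give \eqref{eq:vertex}.

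If $\omega$ is a component $e$, apply \eqref{eq:flow} with $L=L_e$ and $T=T_e\cup(\Os_e\setminus\B_k)$. If $\Os_e\not\subseteq\B_k$, then $k\in T_e$ is noisy and the rest of $T_e$ is deterministic, so (b) gives $g_e(L_e,T)=g_e(L_e,T_e)$. In either case,
\[
\phi_e(\I_e\setminus L_e)\le\phi_e\big((\Os_e\cap\B_k)\setminus T_e\big)+g_e(L_e,T_e).
\]
For each $j\in(\Os_e\cap\B_k)\setminus T_e$, the message $v_{e,j}$ has a parent outside $\Sigma$, so it lies in $\W\cup\Hs$. Since $\lambda_{2i+1}<\lambda_{2j}<1$ for all $i\in\I_e$ and $j\in\Os_e$, we obtain \eqref{eq:vertex}.

Summing \eqref{eq:vertex} gives $r(\W)\le r(\W\setminus\F)+r(\Hs)+\sum_{e\in\E_k}g_e(L_e,T_e)$, strictly if $r(\F)>0$. Thus \eqref{eq:psi} is nonnegative. It is positive if $r(\F)>0$ or if $\Sigma$ omits a $u$-message of positive rate, as required.

\emph{4) The rate:} By the case $k=K+1$, the minimum in \eqref{eq:df} is attained at $\Sigma=\M$. Its value is
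\[
r(\J(\M))-\Gamma(\M)=\lambda_1R-\epsilon\sum_{u_{e,j}\in\M}H(Y_{e,j}),
\]
which tends to $R$ as $\epsilon\to0$.
\end{IEEEproof}

Neither condition can simply be deleted. The diamond network with a binary adder channel \cite{sk} violates only (a), and the modulo-sum relay channel \cite{ary} violates only (b). Both can have capacity below the cut-set bound.

\subsection{Message Graphs versus the Earlier Rates}
An \emph{equality channel} has inputs $A_1,\ldots,A_l$. Its output $Y$ is their common value if they all agree, and an erasure otherwise. Since $H(Y|A_i)\le1$, we have $H(A_i|Y)\le H(A_i)-H(Y)+1$. Together with $H(A_1^l)\le H(Y)+\sum_iH(A_i|Y)$, this gives
\begin{equation}\label{eq:eq}
\sum_iH(A_i)-H(A_1^l)\ge(l-1)H(Y)-l.
\end{equation}

Fix integers $L\ge2$ and $m\ge2L$, and build a deterministic network with $K=3L$ relays in two stages. The first stage has relays $a_i,b_i$ for $1\le i\le L$. There are noiseless $m$-bit links from the source to $a_i$ and from $a_i$ to $b_i$. Each pair $(a_i,b_i)$ reaches relay $c_1$ through its own equality channel on $m$-bit words. The second stage is a chain $c_1,\ldots,c_L$ joined by noiseless $Lm$-bit links. These $L$ relays reach the destination through one equality channel on $Lm$-bit words.

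\begin{theorem}\label{thm:gap}
This network has capacity $Lm$, which is achieved by Theorem~\ref{thm:main}. The rate of every tree protocol and the single-letter rates \eqref{eq:lc} and \eqref{eq:wx} are at most $m+1$, for all auxiliary variables and relay orderings, with or without time sharing.
\end{theorem}
\begin{IEEEproof}
The source can emit only $Lm$ bits per channel use, and forwarding with suitable delays delivers them. So the capacity is $Lm$. Conditions (a) and (b) hold, and Theorem~\ref{thm:cap} applies.

Consider a tree protocol run for $N$ channel uses. Among the order-zero messages decoded in the first stage, take the highest in the source's stack. A first-stage relay that decodes it knows all of them, and this relay has at most $2^{Nm}$ output sequences. We claim that in an error-free run these order-zero messages determine all relay messages and inputs. Use induction on the block. A first-stage relay computes from them and from relay messages of earlier blocks. A second-stage relay computes from its past outputs, which are functions of earlier relay inputs. The destination therefore has at most $2^{Nm}$ output sequences over all error-free runs, and the rate is at most $m$.

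In \eqref{eq:lc}, the choice $T=E=\emptyset$ gives $R\le H(Y_{K+1})$. Next let $T=E$ contain all relays. The second line of \eqref{eq:lc} is then at most $H(Y_1^K|U,V,X_1^K)$. Also $H(U,V)=H(V)+H(U|V,X_1^K)$ and $H(U|V,X_1^K,Y_1^K)\le\sum_kH(U_k|V_k,X_k,Y_k)$. Hence
\[
R\le H(Y_1^K|X_1^K)-\Big[\sum_kH(V_k)-H(V)\Big]\le Lm-(L-1)H(Y_{K+1})+L.
\]
In the last step, the bracket is the divergence of $p(v)$ from the product of its marginals. By data processing through $\prod_kp(x_k|v_k)$, it is at least the left side of \eqref{eq:eq} for the final equality channel. The two bounds give $LR\le Lm+L$. Both remain valid after conditioning on $Q$.

In \eqref{eq:wx}, if a first-stage relay decodes the whole message, then $R\le m$. Otherwise the first-stage inputs are independent given $Q$, and \eqref{eq:eq} with $l=2$ gives $H(Y_{c_1}|Q)\le2L$. Take $k=\kappa+1$, and let $S$ be the first-stage relays in $\N_k$. Given $Q$, the second-stage inputs missing from the conditioning in the first term of \eqref{eq:wx} are independent of the other inputs. Adding them to the conditioning cannot decrease that term. Once they are added, all outputs in the second stage and at the destination are fixed, except $Y_{c_1}$. Thus $R\le H(Y_{c_1}|Q)\le2L\le m$.
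\end{IEEEproof}

The ratio $Lm/(m+1)$ tends to $K/3$ as $m\to\infty$. For deterministic networks this order is the largest possible. Indeed, fix a distribution attaining the cut-set bound $\bar C$. For each cut $S$, some node $j\notin S$ has $H(Y_j|X_{S^c})\ge\bar C/(K+1)$. Start from $S=\{0\}$ and add such nodes until the destination is reached. With the unused inputs as $Q$, the multihop rate along this order is at least $\bar C/(K+1)$.

\section{Conclusions}\label{sec:end}
Message graphs allow coherent cooperation on parities, multicoding across parallel relays, and quantization within one single-letter rate. This rate contains the rate of tree protocols and the later rates of \cite{nnc,ddf,lc,wx}, and it can exceed all of them by a factor linear in the number of relays. The comparison concerns these single-letter expressions; we make no claim about their multi-letter extensions or about algebraic codes. The coding theorem holds for any topology, while the capacity theorem is proved only for acyclic networks satisfying conditions (a) and (b). Its extension to networks with cycles is left open.

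\end{document}
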